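# Tight Communication Bounds for Two-Round Distributed k-Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the communication cost of $k$-center with $z$ outliers in general metrics when each of $m$ machines sends one message, the partition is arbitrary, and $(1+\epsilon)z$ points may be discarded. Assume that $k,m\ge2$, $\epsilon$ is small, $z\ge k/\epsilon$, the approximation ratio is a large enough constant, and the bound $\Delta$ on the aspect ratio exceeds a constant. For failure probability $\delta\le 1/3$, the optimal cost in words is

$$\Theta\Big(\frac{mk}{\epsilon}\log\Big(1+\min\Big\{m,\ \Delta,\ \frac{\epsilon z}{k},\ \log\frac1\epsilon+\frac1k\log\frac1\delta\Big\}\Big)\Big).$$

A factor $\log\Delta$ is therefore necessary until it saturates. For large $z$, it saturates at $\log m$ for deterministic algorithms and at $\min\{\log m,\log\log\frac1\epsilon\}$ for constant $\delta$. The deterministic bound also applies to randomized algorithms that certify their cost, such as the 2-round algorithm of Huang et al. (ICML 2023). We remove a factor $\frac{\log\Delta}{\epsilon}$ from the communication of that algorithm while keeping local time linear in the data size, and what remains is optimal for certified algorithms when $\Delta$ and $z$ are large. For unrestricted aspect ratio, the tight bounds extend to $k$-median and $k$-means.

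## 1. Introduction

In clustering with outliers (Charikar et al., 2001), one chooses $k$ centers and may ignore $z$ points when measuring the cost. In the distributed version, machine $i\in[m]$ holds $n_i$ of the points, and a coordinator must find the centers. A machine knows neither the optimal radius nor how many of its own points are outliers. This paper asks how much communication that ignorance costs when each machine speaks only once. Following Huang et al. (2023), we count the coordinator's computation as a round and call such algorithms *2-round*.

For the $(k,z)$-center problem, Malkomes et al. (2015) achieve a constant ratio with $O(m(k+z))$ words. A linear dependence on $z$ is unavoidable if exactly $z$ points are discarded (Li & Guo, 2018; Awasthi et al., 2019). Guha et al. (2017) avoid it by discarding about $2z$ points. Li and Guo (2018) discard only $(1+\epsilon)z$, with communication that depends on the aspect ratio $\Delta$. Huang et al. (2023) give two algorithms with linear local time. Their space-narrowing sampling takes 2 rounds and $O(\frac{mk\log m}{\epsilon}\cdot\frac{\log\Delta}{\epsilon})$ words. Their inliers-recalling sampling eliminates $\Delta$, but takes 4 rounds and $O(\frac{m^3k\log(mk)}{\epsilon^2})$ words.

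For the $(k,z)$-median/means problems, Grunau and Rozhoň (2022) obtain a constant ratio in 2 rounds with $O(\frac{mk\log\Delta}{\epsilon})$ words. Huang et al. (2023) eliminate $\Delta$ in 4 rounds, for random partitions and with ratio $O(1/\epsilon^2)$.

Logarithmic dependence on the aspect ratio is known to be necessary for certain deterministic streaming versions of $(k,z)$-center (de Berg et al., 2023). We know of no such result in the coordinator model. The bounds $\Omega(mk)$ of Chen et al. (2016) and $\Omega(mk+z)$ of Awasthi et al. (2019) do not explain any of the logarithmic factors above.

### 1.1. Our Contribution

Call an algorithm *certified* if it also reports an upper bound on the cost of its solution, and this bound is never wrong. Li and Guo (2018) require such a bound as part of the output. The $(k,z)$-center algorithms of Huang et al. (2023) also provide one, because their weights are exact counts of points within a known radius. Put

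$$T=\log\frac1\epsilon+\frac1k\log\frac1\delta,$$

with $T=\infty$ when $\delta=0$ or when the algorithm must be certified.

**Theorem 1.1.** *There are absolute constants $\alpha_0,\epsilon_0>0$ with the following property. Fix a constant $\alpha\ge\alpha_0$. Let $k,m\ge2$, $\epsilon\le\epsilon_0$, $z\ge k/\epsilon$, $0\le\delta\le\frac13$ and $\Delta\ge\lceil300\alpha\rceil$. On arbitrarily partitioned metric inputs of aspect ratio at most $\Delta$, the optimal communication cost of a 2-round $(\alpha,1+\epsilon)$-approximation for $(k,z)$-center with failure probability $\delta$ is*

$$\Theta\Big(\frac{mk}{\epsilon}\log\big(1+\min\{m,\Delta,\epsilon z/k,T\}\big)\Big)$$

*words. The lower bound holds for every constant $\alpha\ge1$.*

The lower bound counts bits, so it permits arbitrary encodings, shared randomness and unlimited computation. It also shows that interaction helps. Take $\Delta=m$, $k\ge\log m$ and $z\ge mk/\epsilon$. The deterministic 4-round algorithm of Li and Guo then uses $O(mk/\epsilon)$ words, whereas deterministic 2-round algorithms need $\Omega(mk\log m/\epsilon)$.

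The constant $\alpha_0$ in our proof is large. The $\log m$ bound, however, can be attained quickly and with ratio 14.

**Theorem 1.2.** *For $m\ge2$ and $\epsilon\in(0,1]$, there is a certified 2-round algorithm for $(k,z)$-center that returns a $(14,1+\epsilon)$-approximation with probability at least $0.9$. It uses $O(\frac{mk\log m}{\epsilon})$ words, and machine $i$ runs in time $O(\frac{n_ik}{\epsilon}\log^2\frac{mk}{\epsilon})$.*

*Table 1. Results for distributed $(k,z)$-center. The last two rows assume the hypotheses of Theorem 1.1 and $\Delta,\epsilon z/k\ge m$.*

| Approximation | Rounds | Communication | Reference |
|---|---|---|---|
| $(24(1+\epsilon),1+\epsilon)$ | 4 | $O(\frac{mk}{\epsilon}+\frac{m\log\Delta}{\epsilon})$ | Li & Guo (2018) |
| $(14(1+\epsilon),1+\epsilon)$ | 4 | $O(\frac{m^3k\log(mk)}{\epsilon^2})$ | Huang et al. (2023) |
| $(14(1+\epsilon),1+\epsilon)$ | 2 | $O(\frac{mk\log m\log\Delta}{\epsilon^2})$ | Huang et al. (2023) |
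| $(14,1+\epsilon)$ | 2 | $O(\frac{mk}{\epsilon}\log m)$ | Theorem 1.2 |
| $(O(1),1+\epsilon)$, certified or deterministic | 2 | $\Theta(\frac{mk}{\epsilon}\log m)$ | Theorem 1.1 |
| $(O(1),1+\epsilon)$, $\delta=\frac13$ | 2 | $\Theta(\frac{mk}{\epsilon}\min\{\log m,\log\log\frac1\epsilon\})$ | Theorem 1.1 |

Section 6 treats the median and means objectives. Proofs missing from the main text are in the appendices.

## 2. Preliminaries

The input is a multiset $P=P_1\uplus\dots\uplus P_m$ of $n$ points in a metric space $(\mathcal X,d)$. Its aspect ratio is its largest distance divided by its smallest nonzero distance. We write $\log$ for $\log_2$.

For a weighted set $S$, let $Z_S(C,L)$ be the weight of the points at distance more than $L$ from $C$. With $z'$ outliers, the center cost of $C$ on $S$ is $\min\{L\ge0:Z_S(C,L)\le z'\}$. The median ($p=1$) and means ($p=2$) costs equal

$$\int_0^\infty\big(Z_S(C,L)-z'\big)_+\,\mathrm d(L^p).$$

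Let $C^*\subseteq P$ be an optimal set of at most $k$ centers with $z$ outliers, and let $OPT$ be its cost. For the center objective we also write $L^*=OPT$. An $(\alpha,1+\epsilon)$-approximation is a set of at most $k$ centers whose cost with $\lfloor(1+\epsilon)z\rfloor$ outliers is at most $\alpha\,OPT$.

**Computation Model.** All parties know the metric space and the parameters, and they may share random coins. Each machine sends one self-delimiting message. The communication cost is the expected total length on a worst-case input. A word holds one point or one number (a count or a cost), and evaluating a distance takes unit time.

A certified algorithm outputs either "No" or a pair $(C,R)$ such that the cost of $C$ with $\lfloor(1+\epsilon)z\rfloor$ outliers is at most $R$. It succeeds if $R\le\alpha\,OPT$, and it must succeed with probability at least $2/3$. Our algorithms choose centers in $P$, while our lower bounds allow centers anywhere in $\mathcal X$.

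## 3. Lower Bound for Distributed (k, z)-Center

We give a machine $\Theta(k/\epsilon)$ locations at each of $h$ distance scales. Scale $j$ determines the answer when $2^{j-1}$ machines hold data of this kind. A machine cannot tell how many such machines there are, so its message must serve every scale.

Each location carries a version of the gap-$\ell_\infty$ problem (Bar-Yossef et al., 2004). Geometric scales and direct sums of this problem have both been used for sparse recovery (Do Ba et al., 2010; Price & Woodruff, 2011). The main work here is to determine which scales an algorithm may neglect.

**Parameters.** Take $\epsilon_0=2^{-64}$, which we have not optimized. Set

$$A=\lceil300\alpha\rceil,\qquad \rho=A,\qquad \kappa=k-1,\qquad q=\Big\lfloor\frac1{96\epsilon}\Big\rfloor .$$

Let $h\ge1$ be the largest integer such that

$$2^{h-1}\le\min\{m-1,\ \epsilon z/k,\ T/64\}\quad\text{and}\quad\rho^h\le\Delta .$$

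For $j\in[h]$, put $t_j=2^{j-1}$ and $r_j=\rho^j$, and put $r_0=0$. Let $W$ be the least multiple of $2^{h-1}$ that is at least $16\epsilon z/\kappa$. Then $W\le32\epsilon z/\kappa$, so

$$\epsilon z\le\kappa W/16\qquad\text{and}\qquad 3\kappa qW\le z.\tag{1}$$

Every machine will hold $5z$ points, so $n=5mz$.

**The metric.** Let $B\ge\log n$ be an integer large enough that a number fits in $B$ bits. For each level $j\in[h]$, row $a\in[\kappa]$ and column $b\in[q]$, the space contains a *cell* $(j,a,b)$, which is a copy of $\mathbb Z_{2A}^B$. Within this cell, distance is $r_j/A$ times the cyclic $\ell_\infty$ distance. There are also one-point cells: a *hub* at level $0$, and $2z$ *isolated points* at level $h$.

Points in different cells of levels $j$ and $j'$ are at distance $\max\{r_j,r_{j'}\}$. These distances form an ultrametric on the cells, and a cell of level $j$ has diameter at most $r_j$. We therefore obtain a metric, and its aspect ratio is at most $\rho^h$. A word has $O(B)$ bits.

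**The inputs.** Let $\Gamma=\mathbb Z_{2A}^{[h]\times[\kappa]\times[q]\times[B]}$. A vector $x\in\Gamma$ specifies one point $x_{j,a,b}$ in each cell $(j,a,b)$. Let $P(x)$ consist of $W/t_j$ copies of every $x_{j,a,b}$, padded with copies of the hub.

A *level-$j$ instance* is built from a set $I\subseteq[m-1]$ of size $t_j$, a vector $y\in\Gamma$, an index $\ell\in[B]$, and a set $\theta_{a,b}\subseteq I$ for each $a,b$.

- Machine $i\in I$ holds $P(u_i+\xi_i)$. Here the $\xi_i$ are independent uniform $0/1$ vectors, and, with $e_c$ denoting a unit vector,
$$u_i=y+A\sum_{(a,b):\,i\in\theta_{a,b}}e_{j,a,b,\ell}.$$
- Machines in $[m-1]\setminus I$ hold only copies of the hub.
- Machine $m$ holds $W$ copies of $y_{j,a,b}$ for each $a,b$. It adds distinct isolated points until the whole instance has exactly $z+2\kappa W$ points of level at least $j$, and then pads with the hub.

Before the isolated points are added, at most $3\kappa qW\le z$ points have level at least $j$, so the last step is possible. Every machine holds at least $3z$ copies of the hub.

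A cell $(j,a,b)$ is *clean* if $\theta_{a,b}=\emptyset$, and *split* if $|\theta_{a,b}|\ge t_j/2$. A set of at most $k$ centers is *good* if it has a center of level less than $j$ and meets more than $7\kappa/8$ unsplit cells $(j,a,b)$.

**Lemma 3.1.** *Let $U_j=r_j/A$, and consider a level-$j$ instance with a clean cell in every row. Then $OPT\le U_j$. Every set $C$ of at most $k$ centers that is not good satisfies $Z_P(C,r_j/3)\ge z+\kappa W/8$, and so has cost more than $\alpha U_j$ with $\lfloor(1+\epsilon)z\rfloor$ outliers.*

Fix an algorithm. We may assume that all its coins $\sigma$ are shared. For fixed $\sigma$, let $\mu_{i,u}$ be the law of the message $M_i$ of machine $i$ on input $P(u+\xi)$, where $\xi$ is a uniform $0/1$ vector. For a coordinate $c$ of $\Gamma$, define

$$\tau_{i,c}=\mathbb E_{\sigma,u}\,\mathrm{TV}(\mu_{i,u},\mu_{i,u+Ae_c}),$$

where $u$ is uniform in $\Gamma$ and TV is total variation distance. The next lemma follows from the standard information argument for gap-$\ell_\infty$.

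**Lemma 3.2.** *$\sum_c\tau_{i,c}^2\le2A^2\,\mathbb E|M_i|$, where $|M_i|$ is the length in bits on input $P(x)$ with $x$ uniform.*

**Lemma 3.3.** *For every $j\in[h]$, the average $\bar\tau_j$ of $\tau_{i,c}$ over all $i\in[m-1]$ and all coordinates $c$ of level $j$ exceeds $1/96$.*

To prove Lemma 3.3, we plant two clean cells in each row. If $\bar\tau_j$ is small, we can split one of them in most rows without changing any message, losing only a factor $2^{O(kt_j)}$ in probability. The algorithm then errs, which should have probability at most $\delta$. It also picks out cells that no longer differ from the other split cells, which should have probability $\epsilon^{\Omega(k)}$. These two constraints give the two terms of $T$.

Now give machines $1,\dots,m-1$ the inputs $P(x_i)$ with $x_i$ uniform, and give machine $m$ only the hub. By Lemmas 3.2 and 3.3 and Cauchy–Schwarz,

$$\sum_{i<m}\mathbb E|M_i|\ \ge\ \frac{(m-1)\,h\kappa qB}{2\cdot96^2A^2}.$$

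This is $\Omega(mkh/\epsilon)$ words. Since $h=\Omega(\log(1+\min\{m,\Delta,\epsilon z/k,T\}))$, the lower bound of Theorem 1.1 follows.

## 4. Matching Algorithms without Δ in the Communication Cost

Li and Guo (2018) aggregate points by removing dense balls of a guessed radius. We instead prescribe how many points to remove and let the data determine the radius. For parameters $\eta\in(0,1]$ and $v>0$, put

$$\gamma(u)=\frac\eta k\max\{u,\sqrt{uv}\},\qquad g(u)=\min\{u,\lceil\gamma(u)\rceil\}.$$

**Algorithm 1: Peel$(U,\eta,v)$.** While $U$ is nonempty:

1. For each $c\in U$, find the $g(|U|)$ points of $U$ nearest to $c$, including $c$ itself. Break ties by a fixed rule.
2. Choose the $c$ for which the farthest of these points is closest. These points form a *block* with center $c$, and that farthest distance is its *radius*.
3. Remove the block from $U$.

**Lemma 4.1.** *Peel forms $O(\frac k\eta\log(2+|U|/v))$ blocks. Consider a step at which $u$ points remain.*

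*(a) Every block with at least two points formed at or after this step has at most $2\gamma(u)$ points.*

*(b) If the block formed at this step has radius more than $r\ge0$, then every ball of radius $r$ around a remaining point contains fewer than $\gamma(u)$ remaining points.*

The next algorithm has a deterministic and a randomized mode. Random representatives and rank-dependent block sizes are familiar from quantile summaries (Agarwal et al., 2012; Dunning & Ertl, 2019).

**Algorithm 2.** Set $\eta=\epsilon/160$ and $v=z/\Lambda$, where

$$\Lambda=\min\{m,\epsilon z/k\}\ \text{ (deterministic mode)},\qquad \Lambda=\ln\frac{400}\eta+\frac1k\ln\frac1\delta\ \text{ (randomized mode)}.$$

*Round 1, on machine $i$.*

1. Solve the problem optimally on $P_i$ with $z$ outliers. Move each undiscarded point to its center. Send the weighted centers and the local cost.
2. Run Peel with parameters $\eta,v$ on the at most $z$ discarded points.
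3. For each block, send one representative, weighted by the size of the block. In randomized mode, a block formed when at most $v$ points remain is represented by an independent uniform member. Every other block is represented by its center.

*Round 2, on the coordinator.* Let $S$ be the weighted set received. Output the best set of at most $k$ centers in $S$ with $z'=\lfloor(1+80\eta)z\rfloor$ outliers.

Constant-factor approximations could replace the exact solvers. By Lemma 4.1, each machine sends $O(\frac k\epsilon\log(1+\Lambda))$ words.

Let $P'$ be the input after the moves of step 1. Write $Z=Z_{P'}$, $\hat Z=Z_S$ and $w=2\eta v/k$.

**Lemma 4.2.** *Fix $L\ge0$ and a set $D$ of at most $2k$ centers, and consider the inequalities*

$$\hat Z(D,9L)\le(1+26\eta)Z(D,L)+2\zeta,\qquad Z(D,9L)\le(1+26\eta)\hat Z(D,L)+2\zeta .$$

*In deterministic mode, both hold with $\zeta=6\eta z$. In randomized mode, for any $x>0$, both hold with $\zeta=3wx$ with probability at least $1-2e^{-x}$. In that mode we also have $\mathbb E\hat Z(D,9L)\le2Z(D,L)$.*

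A union bound over all solutions in $S$ would require $\Lambda$ to be about $\log(m/\epsilon)$, which would leave a factor $\log\log m$ in the communication. We avoid this by replacing each solution with a subset of $C^*$ together with a few randomly marked representatives.

**Lemma 4.3.** *In randomized mode, fix $L\ge0$, $x>0$ and $\lambda\ge1$ with $Z(C^*,L)\le\lambda z$. With probability at least $1-4(4e\lambda/\eta)^ke^{-x}$, every set $C$ of at most $k$ centers satisfies*

$$Z(C,91L)\le(1+26\eta)\hat Z(C,L)+6wx+6\eta z .$$

**Corollary 4.4.** *Let $\epsilon\le1$ and $z\ge k/\epsilon$. Algorithm 2 gives an $(O(1),1+\epsilon)$-approximation for $(k,z)$-center. It is certified and always succeeds in deterministic mode, and it fails with probability at most $\delta$ in randomized mode.*

## 5. Algorithms for Linear Local Time and for Small Aspect Ratio

In this section, a machine partitions its data into groups and sends the center, size and radius of each group. Given a threshold $r$, the coordinator discards all groups of radius more than $r$. It then clusters the remaining weighted centers, using what is left of the outlier budget $\lfloor(1+\epsilon)z\rfloor$. A threshold that overspends the budget is skipped.

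For the clustering step we use the greedy algorithm of Charikar et al. (2001), in the form of Theorem 2.1 of Li and Guo (2018). Given a weighted subset of $P$, an outlier budget and a value $L$, it either finds $k$ centers of cost at most $4L$ or certifies that no $k$ centers in $P$ have cost at most $L$. Its execution changes only when $2L$ or $4L$ reaches a pairwise distance, so trying these values gives a 4-approximation.

Let $R'$ be the resulting cost. The coordinator tries $r=0$ and every received radius, and outputs the solution that minimizes $R=r+R'$.

**Lemma 5.1.** *The bound $R$ is always valid. If threshold $r$ discards at most $\epsilon z$ inliers of the optimal solution, then $R\le5r+4L^*$.*

**Algorithm 3** (on machine $i$).

1. If $n_i>2z$, use the sampling rule of Ding et al. (2019): starting from $Q=\emptyset$, add to $Q$, $8k$ times, a uniform point among the $2z$ points farthest from $Q$. Make $O(\log m)$ independent runs, and keep the one of least cost with $2z$ outliers. Its clusters are groups.
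2. Run Peel on the remaining points, of which there are at most $2z$, with $\eta=\epsilon/3$ and $v=z/m$. Start a new *phase* whenever $|U|$ has halved. At the start of a phase, draw $O(\frac k\epsilon\log\frac{mk}\epsilon)$ uniform candidates from $U$. During that phase, try only these as block centers, whether or not they are still in $U$. The blocks are groups.

Appendix C shows that Algorithm 3 satisfies Theorem 1.2. The same decoding rule handles small aspect ratios.

**Lemma 5.2.** *For $\epsilon\le1$, there is a deterministic certified 2-round $(24,1+\epsilon)$-approximation for $(k,z)$-center that uses $O(\frac{mk}\epsilon\log(2\Delta))$ words.*

In randomized mode, $\Lambda=O(T)$. The cheapest applicable algorithm from Corollary 4.4 and Lemma 5.2 therefore gives the upper bound of Theorem 1.1.

## 6. Extension to k-Median and k-Means with Outliers

The lower bound needs only a wider spacing between levels. For the upper bound, we apply Lemmas 4.2 and 4.3 at a geometric sequence of radii. The error allowed at the $s$-th radius grows linearly in $s$, while its effect on the cost decays exponentially. Hence neither $n$ nor $\Delta$ enters the bound.

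**Theorem 6.1.** *Fix a sufficiently large constant $\alpha$. Let $k,m\ge2$, $\epsilon\le\epsilon_0$, $z\ge k/\epsilon$ and $0\le\delta\le\frac13$. On arbitrarily partitioned metric inputs of unrestricted aspect ratio, the optimal communication cost of a 2-round $(\alpha,1+\epsilon)$-approximation for $(k,z)$-median or $(k,z)$-means with failure probability $\delta$ is*

$$\Theta\Big(\frac{mk}\epsilon\log\big(1+\min\{m,\epsilon z/k,T\}\big)\Big)$$

*words.*

Compared with the $\Delta$-free result of Huang et al. (2023), this uses fewer rounds and less communication, has a constant ratio, and needs no random partition. We do not claim near-linear local time for it.

## 7. Conclusion

In the parameter range of Theorem 1.1, two-round algorithms pay a factor $\log\Delta$ until it reaches a cap set by the number of machines, the number of outliers or the required reliability. Our hard instances use high-dimensional $\ell_\infty$-type metrics, and we do not know whether the $\log\log\frac1\epsilon$ factor is needed in Euclidean space. The exact dependence on a bounded aspect ratio for median and means also remains open.

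## A. Missing Proofs in Section 3

**Proof of Lemma 3.1.** Open the hub, and open $y_{j,a,b}$ in one clean cell of each row. Each chosen cell contains $2W$ points, all within $r_j/A$ of its center. Points of level less than $j$ are within $r_{j-1}\le r_j/A$ of the hub. Exactly $z$ points remain, so $OPT\le U_j$.

Now consider balls of radius $r_j/3$ around $C$. If $C$ has no center of level less than $j$, at least $3z\ge z+\kappa W/8$ copies of the hub are uncovered.

Otherwise, at most $\kappa$ centers have level at least $j$. Only these can cover points of level at least $j$, and each covers points only in its own cell. An isolated point or a cell of level above $j$ contains at most $W$ input points.

In a split cell, the points of the machines in $\theta_{a,b}$ differ from all other points by at least $A-1$ in coordinate $\ell$. Since $r_j(A-1)/A>2r_j/3$, a ball meets only one of these two parts, and so covers at most $3W/2$ points.

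Thus, if $C$ meets $s\le7\kappa/8$ unsplit cells $(j,a,b)$, the number of uncovered points is at least

$$z+2\kappa W-2Ws-\tfrac32W(\kappa-s)\ \ge\ z+\kappa W/8 .$$

By (1), this exceeds $(1+\epsilon)z$. The cost therefore exceeds $r_j/3\ge\alpha U_j$. □

**Proof of Lemma 3.2.** Fix $c$. Let $\nu_u$ be the law of $M_i$ given $\sigma$, $u$ and $\xi_c=0$. Its law given $\xi_c=1$ is then $\nu_{u+e_c}$, so $\mu_{i,u}=\frac12(\nu_u+\nu_{u+e_c})$.

Put $s_c=\mathbb E_{\sigma,u}\mathrm{TV}(\nu_u,\nu_{u+e_c})$. The triangle inequality and the uniformity of $u$ give $\tau_{i,c}\le As_c$. Pinsker's and Jensen's inequalities give $\mathrm I(\xi_c;M_i\mid u,\sigma)\ge s_c^2/2$. The bits $\xi_c$ are independent given $u$ and $\sigma$, so

$$\sum_c\mathrm I(\xi_c;M_i\mid u,\sigma)\le \mathrm I(\xi;M_i\mid u,\sigma)\le \mathrm H(M_i\mid\sigma)\le\mathbb E|M_i| .$$

Finally, $u+\xi$ is uniform in $\Gamma$. □

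**Proof of Lemma 3.3.** Write $t=t_j$, and suppose that $\bar\tau_j\le1/96$.

Draw $\sigma$, and independently draw $I$, $y$ and $\ell$ uniformly. Identify $I$ with $[t]$ in increasing order. In each row $a$, independently draw a uniform ordered pair of distinct columns $b_a,b'_a$. For every other column $b$, independently draw $\theta_{a,b}$ uniformly among the subsets of size at least $t/2$. Let $\omega$ denote all these choices.

A *pattern* is a tuple $f=(f_1,\dots,f_\kappa)$ of subsets of $[t]$. Let $\Pr_f$ refer to the level-$j$ instance with $\theta_{a,b_a}=f_a$ and $\theta_{a,b'_a}=\emptyset$. Lemma 3.1 applies for every $f$.

Let $E_f$ be the event that the output meets at least $\kappa/4$ cells $(j,a,b_a)$ with $|f_a|\ge t/2$. For a certified algorithm, $E_f$ also requires $R\le\alpha U_j$. This event depends only on $\omega$ and the messages.

*Step 1: $\sum_f\Pr_f[E_f]\ge1/6$.*

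Run the algorithm with the empty pattern. With probability at least $2/3$ its output is good and, in the certified case, also satisfies $R\le\alpha U_j$. The only unsplit cells are the $2\kappa$ planted ones. Exchanging $b_a$ and $b'_a$ in all rows preserves both the instance and the law of $\omega$. Hence, with probability at least $1/3$, the output additionally meets at least $7\kappa/16$ cells $(j,a,b_a)$.

Keep the messages fixed, and generate a random pattern $F$ by the Metropolis rule. Independently for each $i\in I$, start at $u=u_i$. For $a=1,\dots,\kappa$, propose $u'=u+Ae_{j,a,b_a,\ell}$ and accept with probability

$$\min\{1,\ \mu_{i,u'}(M_i)/\mu_{i,u}(M_i)\}.$$

On acceptance, set $u=u'$ and put $i$ into $F_a$.

Condition on all of $\omega$ except $y$. Initially, the pair $(u,M_i)$ has probability $\mu_{i,u}(M_i)/|\Gamma|$. Each proposal is an involution, and it moves the same mass $\min\{\mu_{i,u}(M_i),\mu_{i,u'}(M_i)\}/|\Gamma|$ in both directions. So every step preserves this law, and it rejects with probability $\mathbb E_u\mathrm{TV}(\mu_{i,u},\mu_{i,u'})$.

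Averaging over $\omega$, the expected total number of rejections is $t\kappa\bar\tau_j$. A row with $|F_a|<t/2$ accounts for more than $t/2$ rejections. By Markov's inequality, the probability that there are more than $\kappa/8$ such rows is at most $16\bar\tau_j\le1/6$. Since $7\kappa/16-\kappa/8\ge\kappa/4$, the event $E_F$ has probability at least $1/6$.

Next, condition on all of $\omega$. For one machine, the probability of a given message and a given sequence of decisions is $\mu_{i,u_i}(M_i)$ times the probabilities of those decisions. An acceptance contributes a factor of at most $\mu_{i,u'}(M_i)/\mu_{i,u}(M_i)$, and a rejection a factor of at most $1$. The product therefore telescopes to at most the probability of $M_i$ at the final value of $u$.

Given $\omega$, the machines in $I$ are independent and the other messages are fixed. For every pattern $f$ and every tuple $M$ of messages, it follows that

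$$\Pr[M,\ F=f\mid\omega]\le\Pr\nolimits_f[M\mid\omega].$$

Summing over the triples $(\omega,M,f)$ for which $E_f$ holds proves Step 1.

*Step 2: the failure probability.*

A good solution has fewer than $\kappa/8$ centers in split cells. So under $\Pr_f$, the event $E_f$ implies that the output has cost more than $\alpha U_j\ge\alpha\,OPT$. Thus $\Pr_f[E_f]\le\delta$, and $\Pr_f[E_f]=0$ for a certified algorithm.

If $T=\infty$, this contradicts Step 1. Otherwise, since there are $2^{t\kappa}$ patterns, we get $2^{t\kappa}\delta\ge1/6$. Hence $\frac1k\log\frac1\delta\le4t$.

*Step 3: the number of columns.*

Fix $f$, and let $J=\{a:|f_a|\ge t/2\}$. Define $\Pr^*$ by replacing $f_a$, for each $a\in J$, with an independent uniform subset of size at least $t/2$. This reproduces $f$ with probability at least $2^{-t\kappa}$, so $\Pr_f[E_f]\le2^{t\kappa}\Pr^*[E_f]$.

Under $\Pr^*$, in each row $a\in J$, all columns other than $b'_a$ have independent and identically distributed sets $\theta_{a,b}$. Given the instance, the coins and all $b'_a$, the indices $b_a$ for $a\in J$ are therefore independent, and each is uniform over $q-1$ values.

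The event $E_f$ requires $\lceil\kappa/4\rceil$ output centers, in distinct rows of $J$, to lie in the columns $b_a$. There are at most $2^k$ choices of these centers, so $\Pr^*[E_f]\le2^k(q-1)^{-\kappa/4}$. By Step 1,

$$\tfrac16\le4^{t\kappa}\,2^k\,(q-1)^{-\kappa/4}.$$

As $k\le2\kappa$, this gives $\log(q-1)\le8t+20\le28t$. As $q-1\ge\epsilon^{-1/2}$, we obtain $\log\frac1\epsilon\le56t$.

Steps 2 and 3 give $T\le60t$, which contradicts $t\le T/64$. □

## B. Missing Proofs in Section 4

**Proof of Lemma 4.1.** While $u>v$, each step multiplies $u$ by at most $1-\eta/k$. Afterwards, each step either empties $U$ or decreases $\sqrt u$ by at least $\gamma(u)/(2\sqrt u)=\eta\sqrt v/(2k)$. This bounds the number of blocks.

For (a), $g(u)\ge2$ implies $\gamma(u)>1$ and hence $g(u)\le2\gamma(u)$, and $\gamma$ is increasing. For (b), the choice of the block implies that the ball has at most $g(u)-1<\gamma(u)$ points. □

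**Proof of Lemma 4.2.** Call a point *near* if it is within $L$ of $D$, and *far* otherwise. On machine $i$, consider the first block of radius more than $4L$, if there is one. Suppose it is formed when $u_i$ points remain. It has at least two points. Call this block and all later blocks *late*.

All other blocks are *early*. We also treat each weighted center from step 1 as an early block of radius zero in $P'$.

Let $N_i$ and $Y_i$ count the near and far points in the late blocks of machine $i$, so that $N_i+Y_i=u_i$. Put $Y=\sum_iY_i$, and let $\hat Y$ be the total weight of late blocks with a far representative. We first show that

$$|\hat Y-Y|\le13\eta Y+\zeta .\tag{2}$$

*Blocks represented by their centers.* Fix $c\in D$. By Lemma 4.1(b), fewer than $\gamma(u_i)$ late points of machine $i$ lie within $L$ of $c$. Hence $N_i\le2k\gamma(u_i)$.

Consider the late blocks of machine $i$ whose centers lie within $L$ of $c$. All but the last have radius at most $2L$, since otherwise they would have removed the center of the last one. They therefore lie within $4L$ of that center, and together they contain fewer than $\gamma(u_i)$ points. The last block has at most $2\gamma(u_i)$ points.

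Summing over $c$, the late blocks with near centers have weight at most $6k\gamma(u_i)$. So the blocks of machine $i$ that are represented by their centers contribute at most $6k\gamma(u_i)$ to $\hat Y-Y$ in absolute value.

If $u_i>v$, then $N_i\le2\eta u_i$, so $Y_i\ge u_i/2$. The contribution is then at most $6\eta u_i\le12\eta Y_i$.

If $u_i\le v$, such late blocks occur only in deterministic mode. Then $\Lambda=\epsilon z/k$ is impossible, since it gives $\gamma(u_i)\le\eta/\epsilon\le1$ and thus a block of one point. Hence $\Lambda=m$, and the contribution is at most $6\eta z/m$. This proves (2) in deterministic mode.

*Blocks with random representatives.* A block with $a$ near and $b$ far points contributes an independent term of mean zero and variance $ab$. By Lemma 4.1(a), this term has absolute value at most $w$.

If $u_i>v$, the variance on machine $i$ is at most $wN_i\le4\eta wY_i$. If $u_i\le v$, it is at most

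$$2\gamma(u_i)\min\{N_i,Y_i\}\le\frac{4\gamma(u_i)N_iY_i}{u_i}\le\frac{8k\gamma(u_i)^2}{u_i}Y_i=4\eta wY_i .$$

By Bernstein's inequality, with probability at least $1-2e^{-x}$, the sum of these terms has absolute value at most

$$\sqrt{8\eta wYx}+wx\le\eta Y+3wx .$$

This proves (2) in randomized mode. In that mode we also have $\mathbb E\hat Y\le(1+12\eta)Y$.

*Conclusion.* Early blocks have diameter at most $8L$, so

$$\hat Z(D,9L)\le Z(D,L)-Y+\hat Y,\qquad Z(D,9L)\le\hat Z(D,L)-\hat Y+Y .$$

The first claimed inequality and the bound on the expectation follow from $Y\le Z(D,L)$. For the second, (2) gives $Y\le(1+26\eta)\hat Y+2\zeta$, and $\hat Y\le\hat Z(D,L)$. □

**Proof of Lemma 4.3.** An *entry* of $S$ is a block or a weighted center from step 1. Entries and their weights are fixed, and only their representatives are random. An entry is *remote* if its representative is more than $9L$ from $C^*$.

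For the analysis only, *mark* each entry of weight $a$ independently with probability $1-e^{-ka/(\eta z)}$. Call a set $D$ *deviant* if

$$Z(D,81L)>(1+26\eta)\big(\hat Z(D,9L)+kw\big)+6wx .$$

Let $\mathcal E$ be the event that some deviant set consists of a subset $K\subseteq C^*$ and the representatives of a set $J$ of at most $k$ marked remote entries.

*The event $\mathcal E$ is unlikely.* Fix $K$ and $J$, and condition on the representatives of $J$. This fixes $D$. Resampling those representatives gives a summary with the original law, and changes $\hat Z$ by at most $kw$. By Lemma 4.2 at radius $9L$, the set $D$ is deviant with conditional probability at most $2e^{-x}$.

Entries are marked and remote independently of one another. The sum of the probabilities of these events is at most

$$\frac k{\eta z}\,\mathbb E\hat Z(C^*,9L)\le\frac{2\lambda k}\eta=:\mu .$$

Since $\mu\ge k$,

$$\Pr[\mathcal E]\le2^k\sum_{s\le k}\frac{\mu^s}{s!}\cdot2e^{-x}\le2^k\Big(\frac{e\mu}k\Big)^k\cdot2e^{-x}=2\Big(\frac{4e\lambda}\eta\Big)^ke^{-x}.$$

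*A violation makes $\mathcal E$ likely.* Fix a summary for which some $C$ violates the lemma. Assign each remote entry whose representative is within $L$ of $C$ to a nearest center of $C$. This forms at most $k$ groups.

A group of weight $a$ has no marked entry with probability $e^{-ka/(\eta z)}$, and $ae^{-ka/(\eta z)}\le\eta z/(ek)$. So with probability at least $1/2$, the groups without a mark have total weight at most $\eta z$.

In that case, let $J$ contain one marked entry from each of the other groups. Let $K=\{c\in C^*:d(c,C)\le10L\}$, and let $D$ be the corresponding set. A non-remote representative within $L$ of $C$ is within $9L$ of $K$. A representative in a group with a mark is within $2L$ of $D$. Also, every point of $D$ is within $10L$ of $C$. Therefore

$$\hat Z(D,9L)\le\hat Z(C,L)+\eta z,\qquad Z(C,91L)\le Z(D,81L).$$

Since $kw\le2\eta z$ and $1+26\eta\le2$, the violation by $C$ makes $D$ deviant. The probability of a violation is thus at most $2\Pr[\mathcal E]$. □

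**Proof of Corollary 4.4.** Choosing one local point from each optimal cluster shows that step 1 moves points by at most $2L^*$. Hence $Z(C^*,3L^*)\le z$.

In randomized mode, take $x=k\Lambda$, so that $wx=2\eta z$. In both modes, Lemma 4.2 gives $\hat Z(C^*,27L^*)\le(1+38\eta)z$, and hence $\hat Z(C^*,27L^*)\le z'$ by integrality. Restricting the centers to $S$ loses a factor of two, so the output $C$ has cost $R'\le54L^*$ on $S$.

In randomized mode, Lemma 4.3 with $L=54L^*$ and $\lambda=1$ gives

$$Z(C,91L)\le(1+26\eta)z'+18\eta z\le(1+\epsilon)z .$$

The total failure probability is at most $\big(2+4(4e/\eta)^k\big)(\eta/400)^k\delta\le\delta$. Undoing the moves adds at most $2L^*$ to the radius.

In deterministic mode, Lemma 4.2 gives $Z(C,9R')\le(1+\epsilon)z$. So $9R'$ plus the largest local cost is a valid certificate, and it is $O(L^*)$. □

## C. Missing Proofs in Section 5

Throughout, $z_i$ is the number of outliers of the optimal solution on machine $i$.

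**Proof of Lemma 5.1.** Validity follows from the triangle inequality. A retained group that contains an inlier has its center within $r+L^*$ of $C^*$. The discarded groups and the groups without inliers have total size at most $\lfloor(1+\epsilon)z\rfloor$. Hence the threshold is not skipped, and $R'\le4(r+L^*)$. □

**Proof of Theorem 1.2.** Lemma 4.1's count of blocks depends only on their sizes, so it gives the communication bound.

*Step 1 of Algorithm 3.* Suppose the cost of $Q$ with $2z$ outliers exceeds $2L^*$. Then at least half of the $2z$ farthest points are inliers from optimal clusters that $Q$ does not meet. At most $k$ such points need to be drawn before the cost falls to $2L^*$. A run therefore fails with probability at most $\Pr[\mathrm{Bin}(8k,\frac12)<k]\le\frac12$. With $O(\log m)$ runs, all machines succeed with probability at least $0.95$.

*Step 2 of Algorithm 3.* In a phase that starts with $u_0$ points, $g(u)\ge\eta u_0/(2k)$. An optimal cluster with this many remaining points at the start of the phase is missed by $s$ candidates with probability at most $e^{-s\eta/(2k)}$. There are $k$ clusters, $m$ machines and $O(\frac k\epsilon\log m)$ phases per machine. So for $s=O(\frac k\epsilon\log\frac{mk}\epsilon)$, no such cluster is missed, with probability at least $0.95$.

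Assume both events. Suppose the first block of radius more than $2L^*$ on machine $i$ is formed when $u_i$ points remain, of which $a_i$ are inliers. Put $a_i=0$ if there is no such block. At that step, every optimal cluster has fewer than $g(u_i)$ remaining points, since otherwise a candidate in it would give a block of radius at most $2L^*$. Thus

$$a_i\le k\gamma(u_i)\le\eta(u_i+v)\le\eta(a_i+z_i+z/m).$$

Summing gives $\sum_ia_i\le2\eta z/(1-\eta)\le\epsilon z$. Lemma 5.1, applied to the largest tried threshold $r\le2L^*$, gives $R\le14L^*$.

*Running time.* Step 1 takes $O(n_ik\log m)$ time using linear-time selection.

At the start of a phase, for each candidate, divide $U$ into $O(k/\epsilon)$ buckets in order of distance, each of size at most $\lceil\eta u_0/(2k)\rceil$. Repeated median selection does this in $O(u_0\log\frac{2k}\epsilon)$ time per candidate. Keep the nonempty buckets and their contents in doubly linked lists.

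The $g$ nearest remaining points of a candidate can now be found by scanning fewer than $2g$ points and selecting among them. Deleting a block also takes $O(g)$ time per candidate. A phase therefore takes $O(su_0\log\frac{2k}\epsilon)$ time, and the values $u_0$ sum to at most $2n_i$. □

**Proof of Lemma 5.2.** Let $d_i$ be the smallest nonzero distance in $P_i$. Machine $i$ lists the radii $0,d_i,2d_i,4d_i,\dots$, stopping once it reaches or passes the diameter of $P_i$.

For each listed $L$, it chooses $k$ balls of radius $L$ centered in $P_i$ that leave the least possible number $u_L$ of points uncovered. It groups the covered points by these balls, and peels the rest with $\eta=\epsilon$ and $v=u_L$. It sends each of these $O(\log(2\Delta))$ partitions, labeled by $L$. Each has $O(k/\epsilon)$ groups.

For threshold $r$, the coordinator uses each machine's partition with the largest listed $L\le r$. Consider $r=4L^*$. If $2L^*<d_i$, each optimal cluster occupies at most one location in $P_i$. Otherwise $L\ge\min\{2L^*,\mathrm{diam}\,P_i\}$. In both cases $u_L\le z_i$.

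By Lemma 4.1(b), at most $k\gamma(u_L)=\epsilon u_L\le\epsilon z_i$ inliers remain when the first block of radius more than $2L^*$ is formed. Lowering $r$ to the largest received radius or label below or equal to it changes neither the partitions used nor the groups discarded. Lemma 5.1 now gives $R\le24L^*$. □

## D. Proof of Theorem 6.1

### D.1. Lower Bound

Use the construction of Section 3 with $\rho=4qA$ and $\Delta=\infty$. Only the cost estimates of Lemma 3.1 change.

In a level-$j$ instance, level $j-s\ge1$ contains $2^s\kappa qW$ points, at distance $r_j\rho^{-s}$ from the hub. The solution from the proof of Lemma 3.1 therefore costs at most

$$\kappa Wr_j^p\Big(A^{-p}+q\sum_{s\ge1}(2/\rho)^s\Big)\le\frac{2\kappa Wr_j^p}A=:U_j .$$

By (1), a solution that is not good pays for at least $\kappa W/16$ points at distance more than $r_j/3$. Its cost exceeds $\kappa Wr_j^p/144\ge\alpha U_j$. Lemmas 3.2 and 3.3 and the final count now apply unchanged.

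### D.2. Upper Bound

**Lemma D.1.** *Let $F,G:[0,\infty)\to\mathbb Z_{\ge0}$ be non-increasing and right-continuous, and let $\beta\ge1$. Let $y\in[z,2z]$ be an integer with $\int(F-y)_+\,\mathrm d(L^p)\le V$. Put $L_s=(V/(2^s\eta z))^{1/p}$, and suppose that*

$$G(\beta L_s)\le(1+26\eta)F(L_s)+26\eta z(s+1)\qquad\text{for all integers }s\ge0 .$$

*Then $\int(G-\lfloor y+80\eta z\rfloor)_+\,\mathrm d(L^p)\le134\beta^pV$.*

*Proof.* The integral bound gives $F(L_s)\le y+2^s\eta z$, using right-continuity if $V=0$. Thus $G(\beta L_0)\le y+80\eta z$, and the integrand vanishes from $\beta L_0$ onwards.

For $s\ge1$, the interval $[\beta L_s,\beta L_{s-1})$ has measure $\beta^pL_s^p$. On this interval,

$$G-y\le2(F(L_s)-y)_++26\eta z(s+3).$$

Since $L_s^p=2(L_s^p-L_{s+1}^p)$, we have $\sum_sL_s^p(F(L_s)-y)_+\le2V$. Also $\sum_{s\ge1}\eta zL_s^p(s+3)=5V$. The total is at most $(4+130)\beta^pV$. □

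Run Algorithm 2 with the median or means objective. Restricting the optimal solution to each machine, and moving its centers to local points, shows that the local costs sum to at most $2^pOPT$. By the inequality $(a+b)^p\le2^{p-1}(a^p+b^p)$, the cost $V$ of $C^*$ on $P'$ with $z$ outliers is $O(OPT)$.

Define $L_s$ from $V$ as in Lemma D.1. In randomized mode, put $x_s=k\Lambda(s+1)$, so that $wx_s=2\eta z(s+1)$.

Apply Lemma 4.2 to $C^*$ at every $L_s$, with $x=x_s$ in randomized mode. Lemma D.1 with $\beta=9$ and $y=z$ shows that $C^*$ has cost at most $134\cdot9^pV$ on $S$ with $z'$ outliers. The output $C$ therefore has cost at most $V'=134\cdot18^pV$ on $S$.

*Randomized mode.* Define $L'_s\ge L_s$ from $V'$. These radii do not depend on the random representatives, and $Z(C^*,L'_s)\le2^{s+1}z$. Apply Lemma 4.3 at every $L'_s$, with $\lambda=2^{s+1}$ and $x=x_s$.

Lemma D.1 with $\beta=91$ and $y=z'$ shows that $C$ has cost $O(V)$ on $P'$ with at most $(1+160\eta)z=(1+\epsilon)z$ outliers. Undoing the moves keeps the cost at $O(OPT)$. The total failure probability is at most

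$$\sum_{s\ge0}6\Big(\frac{22\cdot2^s}\eta\Big)^k\Big(\frac\eta{400}\Big)^{k(s+1)}\delta\le\delta .$$

*Deterministic mode.* Lemma 4.2 holds for all center sets and all radii. Let $V''\le V'$ be the actual cost of $C$ on $S$, which the coordinator knows. Lemma D.1 with $\beta=9$ and $y=z'$ bounds the cost of $C$ on $P'$ by $134\cdot9^pV''$. Adding the local costs and multiplying by $2^{p-1}$ gives a valid certificate, and it is $O(OPT)$.

Each mode sends $O(\frac{mk}\epsilon\log(1+\Lambda))$ words. Choosing the cheaper applicable mode completes the proof. □
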